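# SEARCH TIMES AND SINAI LOCALIZATION FOR EXPLORATION/SELECTION ALGORITHMS ON ONE-DIMENSIONAL RANDOM LANDSCAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We run the exploration/selection algorithm, with $n\ge2$ individuals and a constant temperature $T$, on an objective function with independent uniform values. On the cycle with $N$ vertices, the logarithm of the time needed to find the optimum is of order $\sqrt{nN}/T$. This holds uniformly as $N/n\to\infty$ with $T$ bounded above, and the normalized logarithm of the worst-case mean hitting time has an explicit limit law. On the integers, for fixed $n$ and $T$, the best individual obeys Sinai's $(\log t)^2$ limit theorem. A hierarchical implementation with the same mutation costs behaves differently: at fixed temperature, with a sufficiently large multiple of $\log N$ individuals, it solves the problem on the cycle in $O(N^2)$ generations with high probability.

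*Key words and phrases.* Evolutionary algorithms, random landscape, Sinai's walk, simulated annealing.

## 1. Introduction

In the exploration/selection (E/S) algorithm, each individual either takes a random step on a graph or is replaced by the best member of the population. François (1998, 2002) analyzed it through generalized simulated annealing [Trouvé (1996)], following the treatment of genetic algorithms by Cerf (1996). In that theory the problem is fixed and the temperature tends to zero. The population must exceed a size $n_*$, the greatest distance to the optimum. The mean hitting time of the optimum is then $\exp((D_*+o(1))/T)$, where $D_*$ is the greatest distance from a non-optimal point to the nearest better one.

François (2002) compares the algorithm with simulated annealing on rugged functions on the cycle $\mathbb Z/16\mathbb Z$. We ask what happens on a typical problem of this family when the cycle is long. Here $n_*$ is half the length of the cycle, so any population of moderate size lies outside the existing theory.

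One might expect diffusive motion, since the landscape has no trend and the algorithm sees only the order of its values. The Metropolis chain does find the optimum in time $O(N^2)$ at fixed temperature. The E/S chain, however, is not reversible. Each stretch of landscape gives it a small bias, and the biases accumulate into a Brownian effective potential. We prove that the variance of this potential per site is of order $n/T^2$. The search time is therefore stretched exponential in $N$, and its logarithm grows like the square root of the population size.

Trapping by a Brownian potential was discovered by Sinai (1982) for nearest-neighbor walks in random environment. The limit law was computed by Golosov (1983) and Kesten (1986). The closest rigorous work is that of Bolthausen and Goldsheid (2008), who treat recurrent walks on a strip, and walks with bounded jumps, outside an exceptional algebraic set of environment laws. Their theorem does not apply here. A population has unbounded spread, its transitions depend on the order of the landscape over unbounded windows, and nondegeneracy has to be proved for one particular law. We also need estimates that are uniform in $n$ and $T$. Aranson, Tsimring and Vinokur (1997) gave a physical argument linking another population model to Sinai diffusion. Chen, Tang, Chen and Yao (2012) showed that large populations can harm an elitist algorithm on a specially designed function.

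Section 2 defines the model and Section 3 states the results. Section 4 fixes notation, and Section 5 gives estimates on uniform populations. Section 6 constructs the potential and proves the limit theorems. Section 7 treats the hierarchical implementation and simulated annealing. One lemma is proved in the Appendix.

## 2. The algorithm on a random landscape

The search space is $\mathbb Z/N\mathbb Z$ or $\mathbb Z$. The values $f(y)$ are independent and uniform on $[0,1]$; any continuous law gives the same E/S process. A site is *lower* than another if its value is smaller.

A population is a vector $x=(x_1,\dots,x_n)$ with $n\ge2$. Its *leader* $\hat x$ is its lowest occupied site. The uniform population $(y,\dots,y)$ is written $(y)$.

Let $p=e^{-1/T}$. Let the variables $\xi_i(t)$ be independent, equal to $0,1,-1$ with probabilities $1-p,\ p/2,\ p/2$. The algorithm of François (2002, Section 2) is

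$$
X_i(t+1)=\begin{cases}\hat X(t),&\xi_i(t)=0,\\ X_i(t)+\xi_i(t),&\xi_i(t)\ne0\text{ and }X_i(t)+\xi_i(t)\ne\hat X(t),\\ X_i(t),&\text{otherwise.}\end{cases}\tag{2.1}
$$

The individual *resets* in the first case and *mutates* in the other two. A generation is a *total reset* if every individual resets, and a *total mutation* if none does. Only a total mutation can increase $f(\hat X)$.

In the *hierarchical* implementation [François (2002), Section 7.1], the number of mutants is again binomial with parameters $n$ and $p$, but the mutants are the individuals with the smallest labels.

We write $P_x,E_x$ for the law of the chain given $f$. The symbols $\mathbb P,\mathbb E$ include the average over $f$.

## 3. Main results

### 3.1. Definitions

On the cycle, let $\tau$ be the first time at which the leader is the minimizer $a^*$ of $f$, and put $\Lambda=\max_xE_x\tau$. We write $Y\asymp a$ if both $Y/a$ and $a/Y$ are bounded in probability.

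Let $W$ be a standard two-sided Brownian motion, and set

$$
d_W(u)=\min\Big(\max_{[0,u]}W,\ \max_{[u,1]}W\Big)-W(u),\qquad \Xi=\max_{0\le u\le1}d_W(u).
$$

A point is a *1-minimum* of $W$ if $W$ rises by 1 on each side before going below its value at that point. The *1-maxima* are defined symmetrically, and the two kinds alternate [Neveu and Pitman (1989)]. Let $\mathfrak m$ be the 1-minimum between the two consecutive 1-maxima that surround the origin. Its law is the Kesten–Golosov law.

### 3.2. Statements

**THEOREM 1 (Hitting time of the optimum).** *Fix $T_0<\infty$. There are constants $0<c<C$, depending only on $T_0$, and numbers $\sigma=\sigma(n,T)$ with*

$$
c\,\sqrt n/T\le\sigma(n,T)\le C\,\sqrt n/T\qquad(n\ge2,\ 0<T\le T_0),
$$

*such that the following holds along every sequence of parameters with $T\le T_0$ and $N/n\to\infty$:*

$$
\frac{\log\Lambda}{\sigma\sqrt N}\Longrightarrow\Xi,\qquad\text{where}\qquad \mathbb E\,e^{-\lambda/\Xi^2}=\frac1{\cosh^2\sqrt{2\lambda}}\quad(\lambda\ge0).
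$$

*If the chain starts from $(0)$, then $\log\tau\asymp\sqrt{nN}/T$.*

The uniformity in $T$ gives the order of the exponent $H_0=\lim_{T\to0}T\log\Lambda$.

**COROLLARY.** *If $n\ge2$ and $N/n\to\infty$, then $H_0\asymp\sqrt{nN}$.*

For $n>n_*$, Theorem 1 of François (2002) gives $H_0=D_*$, which is of order $N$ on a random cycle. The corollary describes how the exponent grows from order $\sqrt N$ towards order $N$.

**THEOREM 2 (Localization).** *Fix $n\ge2$ and $T>0$, and start the chain on $\mathbb Z$ from $(0)$. Under $\mathbb P$, with $\sigma$ as in Theorem 1,*

$$
\sigma^2\hat X(t)/(\log t)^2\Longrightarrow\mathfrak m\qquad\text{as }t\to\infty.
$$

**THEOREM 3 (Hierarchical implementation).** *For the hierarchical implementation on the cycle, started from $(0)$, and for all integers $t\ge1$,*

$$
\mathbb P(\tau>t)\le 5N^2/t+t\big(p^n+(1-p)^n\big).
$$

Fix $p$ and take $n=\lceil A\log N\rceil$ with $A$ large. The two implementations have the same law for the number of mutations per generation. Yet $\tau/N^2$ is bounded in probability for the hierarchical one, while $\log\tau\asymp\sqrt{N\log N}$ for (2.1).

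## 4. Notation and standard facts

Put $\beta=1/T$, $B=n\beta$ and $b=10n$. Constants $c,C$ depend only on $T_0$, unless stated otherwise. Since $2\le n\le T_0B$, constants and powers of $n$ can be absorbed into $e^{CB}$. Each value of $\xi_i(t)$ has probability at least $e^{-C\beta}$.

Cut $\mathbb Z$ into blocks $Q_j=\{jb,\dots,(j+1)b-1\}$, and write $Q[i,j]=Q_i\cup\dots\cup Q_j$. Let $z_j$ be the lowest site of $Q_j$. The law of $f$ is invariant under shifts and reflections of the blocks.

A population *meets* a set if one of its individuals lies in that set. Let $\theta_j$ be the first time at which $Q_j$ is met. Let $\tau(y)$ and $\tau^+(y)$ be the first times $t\ge0$ and $t\ge1$ with $X(t)=(y)$. We abbreviate $P_{(y)}$ to $P_y$.

We also use the chain on a finite interval $J$ of blocks, in which steps leaving $J$ are ignored. It agrees with the chain on $\mathbb Z$ until such a step is proposed. Any population can become uniform, and $(y)$ can move to $(y\pm1)$. Hence there is a single closed class, which contains all uniform populations, and a single invariant law $\mu$. The *effective potential* is

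$$
U(j)=-\log\mu((z_j)).
$$

Let $\kappa(y,z)=E_y\tau(z)+E_z\tau(y)$. This quantity is symmetric and satisfies the triangle inequality. For $y\ne z$ and any set $\mathcal A$ of populations, the following standard facts hold without reversibility [see Aldous and Fill (2002), Chapter 2]:

$$
1/\kappa(y,z)=\mu((y))\,P_y(\tau(z)<\tau^+(y)),\tag{4.1}
$$

$$
E_y\#\{t<\tau^+(y):X(t)\in\mathcal A\}=\frac{\mu(\mathcal A)}{\mu((y))},\qquad P_y(X(t)\in\mathcal A)\le\frac{\mu(\mathcal A)}{\mu((y))},\tag{4.2}
$$

$$
E_y\#\{t<\tau(z):X(t)\in\mathcal A\}\le\mu(\mathcal A)\,\kappa(y,z),\tag{4.3}
$$

$$
P_y(\tau(z)\le t)\le t\,P_y(\tau(z)<\tau^+(y)).\tag{4.4}
$$

## 5. Uniform populations and ramps

### 5.1. Gathering the population

Let $R(z;I)$ be the length of the longest run of consecutive sites of $I$ that are lower than $z$.

**LEMMA 1.** *Let $d$ be the distance from a site $z$ to the nearest individual of $x$. Let $I$ be the set of sites within distance $d$ of the convex hull of $x$, and put $R=R(z;I)$. With $P_x$-probability at least $e^{-C\beta d-CB(1+R)}$, the chain reaches $(z)$ within $d+2R+3$ generations, stays in $I$, and always has an individual within distance $\max(d,2)$ of $z$.*

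*Consequently, on $J$, for any initial population and any $d\ge0$,*

$$
E_x\#\{t<\tau^+(z):X(t)\text{ meets }[z-d,z+d]\}\le e^{C\beta d+CB(1+R(z;J))}.\tag{5.1}
$$

**PROOF.** In each generation let an individual closest to $z$ step towards $z$. The step is allowed, because the leader is not closer. Whatever the others do, with probability at least $(p/2)^d$ some individual stands on $z$ within $d$ generations. Call it the scout.

From now on we prescribe every move. As soon as the leader is within distance 2 of $z$, we make a total reset and march the uniform population to $z$. Until then, we alternate two kinds of generation:

- The scout steps from $z$ towards the leader, and the others reset.
- The scout returns to $z$, and the others step together towards $z$.

All these steps are allowed. After a generation of the second kind, the group still leads only if its site is lower than $z$. So the alternation lasts at most $2R$ generations, each of probability at least $e^{-CB}$. Repeated attempts give (5.1). □

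A run lower than $z_j$ avoids $Q_j$, and $r$ given sites outside $Q_j$ are all lower than $z_j$ with probability $\binom{b+r}{r}^{-1}$. Since $b\ge20$, we have $\binom{b+r}{r}/b\ge cr^{20}$. Thus, if $I$ consists of $M$ blocks,

$$
\mathbb P(R(z_j;I)\ge r)\le CMr^{-20},\qquad \|R(z_j;I)\|_{16}\le CM^{1/20}.\tag{5.2}
$$

Call $y\in Q_j$ a *base site* if $f(y)\le\max_{|u-j|\le1}f(z_u)$. Put $r_j=\max_{|u-j|\le3}R(z_u;Q[j-3,j+3])$. By Lemma 1, for base sites $y\in Q_j$ and $y'\in Q[j-1,j+1]$,

$$
P_y\big((y')\text{ is reached without leaving }Q[j-2,j+2]\big)\ge e^{-CB(1+r_j)}.\tag{5.3}
$$

Let $\zeta$ be the first positive time at which the population is uniform on a base site. The successive such times cut the trajectory into *legs*. For every $f$ and $x$,

$$
E_x\zeta\le e^{C_1B}.\tag{5.4}
$$

Indeed, make a total reset, say in $Q_j$. Steer an individual to $z_j$ in fewer than $b$ generations, and make another total reset. This has probability at least $e^{-CB}$, and it ends on a site of $Q[j-1,j+1]$ that is no higher than $z_j$.

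### 5.2. Ramps

A *rising ramp* consists of $k$ consecutive cells of $s$ sites each, with two properties. Cell $i$ contains exactly one site $w_i$ with $f(w_i)\le1/b$, and $f(w_1)<\dots<f(w_k)$. A *falling ramp* is the mirror image.

The parent of an individual is the individual itself if it mutates, and an individual on the leader's site if it resets. A line of descent therefore moves by at most one site per generation.

**LEMMA 2.** *For each $A\ge1$ there is $C_A<\infty$ with the following property. For all $n\ge2$ and $T\le T_0$ there are integers $s,h,k$, with $n/C_A\le s\le n$ and $2\le2h<k\le C_A$, such that for every landscape containing a rising ramp with these parameters:*

(a) *From any population, the probability that some line of descent starts in the first cell and reaches the last cell without returning to the first is at most $e^{-AhB}$.*

(b) *From $(w_{k-h})$, with probability at least $1/2$, one of the first $h$ cells is met before the last cell.*

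The proof is in the Appendix. A ramp occurs at a given place with probability

$$
q=\big((s/b)(1-1/b)^{s-1}\big)^k/k!\,,
$$

which is bounded below by a positive constant depending only on $A$ and $T_0$.

Suppose that no individual of $x$ lies to the right of the first cell. Decomposing at the last visit of a line of descent to that cell gives, for every stopping time $\zeta'$,

$$
P_x(\text{last cell met by time }\zeta')\le e^{-AhB}\,E_x\#\{t<\zeta':X(t)\text{ meets the first cell}\}.\tag{5.5}
$$

Except in Lemma 5, we use the ramps given by $A=C_1+1$. By (5.4), (5.5) and the strong Markov property, if $x$ lies to the left of $m$ disjoint rising ramps, then

$$
P_x(\text{all }m\text{ ramps are crossed by time }\zeta)\le e^{-mB}.\tag{5.6}
$$

The same holds for crossing falling ramps from the right. Fix a constant $\varrho>0$ with $q/k\ge\varrho$ for all $n$ and $T$, and put $\delta=\varrho/8$.

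### 5.3. Crossing costs

Let

$$
\varphi_\ell=-\log P_{z_0}\big((z_\ell)\text{ is reached without leaving }Q[-3\ell,3\ell]\big).
$$

**LEMMA 3.** *There is an integer $\ell$, depending only on $T_0$, such that $\mathbb E\varphi_\ell\le\delta B\ell/2$.*

**PROOF.** Put $\lambda(\ell)=\mathbb E\varphi_\ell/(B\ell)$. By (5.2) and (5.3), $\|\varphi_\ell\|_{16}\le CB\ell$.

Let $\ell'$ be a multiple of $\ell$. By the strong Markov property, $\varphi_{\ell'}\le\Sigma$, where $\Sigma$ is a sum of $\ell'/\ell$ shifted copies of $\varphi_\ell$. Each copy depends on a bounded number of the others, so the standard deviation of $\Sigma$ is at most $CB\sqrt{\ell\ell'}$.

By reflection symmetry, the event $\mathcal E=\{P_{z_0}(\theta_{\ell'}\le\theta_{-\ell'})\ge1/2\}$ has probability at least $1/2$. On $\mathcal E$, Lemma 1 gives $\varphi_{\ell'}\le CB(1+R(z_{\ell'};Q[-3\ell',3\ell']))$. Use this bound on $\mathcal E$ and the bound $\Sigma$ on its complement. With (5.2), we obtain

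$$
\lambda(\ell')\le\tfrac12\lambda(\ell)+C\sqrt{\ell/\ell'}+C(\ell')^{-19/20}.
$$

A bounded number of iterations, with $\ell'/\ell$ large, proves the lemma. □

Put $L=3\ell+4$. For $j-i\ge4L$, write $a=i+L$, $a'=j-L$ and $m_0=a'-a$. Let $K(i,j)$ be the least $K\ge0$ such that the following two conditions, and their mirror images seen from $a'$, hold for all $0\le l\le m\le m_0$.

**(K1)** For each base site $y\in Q_{a+m}$, the chain goes from $(z_a)$ to $(y)$ without leaving $Q[i+1,a+m+L-1]$ with probability at least $e^{-B(K+\delta m)}$. The same holds from $(y)$ to $(z_a)$.

**(K2)** Strictly between $Q_{a+l}$ and $Q_{a+m}$ there are at least $\varrho(m-l)-\delta m-K$ disjoint rising ramps, and at least that many disjoint falling ramps.

**LEMMA 4.** *The variable $K(i,j)$ depends only on the values of $f$ in $Q[i+1,j-1]$, and $\mathbb P(K(i,j)>x)\le Cx^{-7}$.*

**PROOF.** The first assertion follows from the definitions.

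Minus the logarithm of each probability in (K1) is at most a sum of $\lfloor m/\ell\rfloor$ shifted or reflected copies of $\varphi_\ell$, plus at most $\ell+1$ terms of the form $CB(1+r_u)$. Each count in (K2) is at least $k^{-1}\sum_{a+l<u\le a+m}\chi_u-1$, where $\chi_u$ indicates a ramp of the relevant kind starting at the first site of $Q_u$.

After the costs are divided by $B$, all the summands have bounded 16th moments and bounded range of dependence. A centered sum of $O(m+1)$ such terms exceeds $x+\delta m/4$ in absolute value with probability at most $C(m+1)^8(x+m)^{-16}$. Sum over $m$, and use Lemma 3 and $\mathbb E\chi_u=q\ge k\varrho$. □

## 6. Proofs

### 6.1. Locality of the potential

For $j-i\ge4L$, define

$$
\Psi(i,j)=-\log P_{z_a}(\theta_{a'}<\theta_i),\qquad\Psi(j,i)=-\log P_{z_{a'}}(\theta_a<\theta_j),
$$

$$
S(i,j)=\Psi(i,j)-\Psi(j,i).
$$

The variable $S(i,j)$ depends only on the blocks strictly between $i$ and $j$, and its law is symmetric. By (K1), $\|S(i,j)\|_4\le CB(j-i)$. Put

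$$
\Gamma_i=R(z_i;J)+\max_\pm R(z_{i\pm L};Q[i-2L,i+2L]).
$$

**PROPOSITION 1.** *If $J\supset Q[i-2L,j+2L]$, then*

$$
|U(j)-U(i)-S(i,j)|\le CB\big(1+K(i,j)+\Gamma_i+\Gamma_j\big).
$$

**PROOF.** Write $K=K(i,j)$, $\tau^+=\tau^+(z_i)$ and $\Pi=P_{z_i}(\tau(z_j)<\tau^+)$. By (4.1) and symmetry, it suffices to prove the stated bound for $|\log\Pi+\Psi(i,j)|$.

*Lower bound on $\Pi$.* By Lemma 1 and (4.4), the chain reaches $(z_a)$ before $\tau^+$ with probability at least $e^{-CB(1+\Gamma_i)}$. It then meets $Q_{a'}$ before $Q_i$ with probability $e^{-\Psi(i,j)}$. By Lemma 1, it then reaches $(z_j)$ while avoiding $(z_i)$ with probability at least $e^{-CB(1+\Gamma_j)}$.

*Upper bound on $\Pi$.* By (5.1), the expected number of times before $\tau^+$ at which $Q_a$ is met is at most $\nu=e^{CB(1+\Gamma_i)}$. For $1\le m\le m_0$, let $N_m$ be the expected number of legs, begun before $\tau^+\wedge\theta_{a'}$, that meet both $Q_a$ and $Q_{a+m}$. We bound $N_m$ according to where the leg starts.

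Consider a leg starting in or to the left of $Q_a$. When it first meets $Q_a$, no individual lies beyond that block. By (5.6) and (K2), such legs contribute at most $\nu e^{B(K-2\delta m)}$.

Next consider legs starting from a base site $y\in Q_{a+l}$, where $1\le l<m_0$. Starting from $(y)$, the chain leaves the interval in (K1) before returning to $(y)$ with probability at least $e^{-CB}$: let the rightmost individual step right $(L+1)b$ times. Decomposing (K1) into excursions from $(y)$ therefore gives

$$
P_y(\theta_a<\tau^+(y))\ge e^{-B(K+\delta l+C)}.
$$

Every visit to $(y)$ is preceded by a meeting with $Q_a$. Hence the expected number of visits to $(y)$ before $\tau^+$ is at most $\nu e^{B(K+\delta l+C)}$.

A leg from $(y)$ counted in $N_m$ must travel from block $a+l$ to block $a$ and, if $l<m$, also to block $a+m$. With $u=\max(l,m)$, one of these journeys has length at least $u/2$. By (5.6) and (K2), the probability of such a leg is at most $e^{-B(\varrho u/2-\delta u-K)}$. Summing over the at most $b$ choices of $y$ in each block, we get

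$$
N_m\le\nu\, e^{B(2K+C)}\sum_{l\ge0}e^{-2\delta B\max(l,m)}.\tag{6.1}
$$

Let $g_m$ be the maximum of $P_y(\theta_{a'}<\theta_a)$ over base sites $y\in Q_{a+m}$, so that $g_{m_0}=1$. By (K1),

$$
g_m\le e^{-\Psi(i,j)+B(K+\delta m)}.
$$

On $\{\theta_{a'}<\tau^+\}$, consider the last leg that begins before $\theta_{a'}$ and meets $Q_a$. Either it meets $Q_{a'}$, or it ends in some $Q_{a+m}$ with $1\le m<m_0$, from which the chain meets $Q_{a'}$ before $Q_a$. Therefore

$$
\Pi\le\sum_{m=1}^{m_0}N_mg_m\le\nu\, e^{B(3K+C)}\,e^{-\Psi(i,j)}.\qquad\square
$$

### 6.2. The variance of the potential

Let $m\ge4L$ range over the powers of 2, and put $v_m=\|S(0,m)\|_2/(B\sqrt m)$. Three applications of Proposition 1, with (5.2) and Lemma 4, give

$$
\|S(0,2m)-S(0,m)-S(m,2m)\|_4\le CBm^{1/20}.
$$

The variables $S(0,m)$ and $S(m,2m)$ are independent and centered. Hence $|v_{2m}-v_m|\le Cm^{-9/20}$, and there is a limit $v\le C$ with

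$$
|v_m-v|\le Cm^{-9/20}.\tag{6.2}
$$

Likewise, $u_m=\|S(0,m)\|_4/(B\sqrt m)$ satisfies $u_{2m}\le2^{-1/4}u_m+C$. So

$$
\|S(0,m)\|_4\le CB\sqrt m.\tag{6.3}
$$

It remains to show that the potential really fluctuates. A long ramp raises it, but this effect could be hidden by the errors $\Gamma_i$, which grow with $J$. We make those errors bounded by placing a very low site on each side of the ramp.

**LEMMA 5.** *We have $v\ge c>0$.*

**PROOF.** Take a new value of $A$, to be chosen below, with its parameters $s,h,k$ and its ramp probability $q$. The constants $C$ in this proof do not depend on $A$. Let $M$ be a power of 2 that is large in terms of $A$. Put $\eta=M^{-1/4}$, $J=Q[-M,2M]$ and $Y=U(M)-U(0)$.

To *plant* a block means to choose one of its sites uniformly and resample its value uniformly in $[0,\eta/b]$. Let $\mathbb P'$ be the law of $f$ with $Q_0$ and $Q_M$ planted. By symmetry, $\mathbb E'Y=0$.

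Choose at least $c_AM$ disjoint windows $Q[i,j]$, with $M/4\le i<j\le3M/4$. Their length is such that a ramp starting at the first site of $Q_{i+2L+1}$ ends in $Q_{j-2L-1}$. For each window, let $Z$ be the product of three factors: the indicator of this rising ramp, and the numbers of sites with $f\le\eta/b$ in $Q_i$ and in $Q_j$. The variables $Z$ are independent, with

$$
\mathbb E'Z=q\eta^2,\qquad\mathbb E'Z^2\le4q\eta^2.
$$

Under $\tilde{\mathbb P}=Z\,\mathbb P'/\mathbb E'Z$, the ramp is present and the blocks $Q_0,Q_i,Q_j,Q_M$ are planted.

*The errors are bounded.* Let $R_0$ be the longest run in $J$ with $f\le\eta/b$, before planting. Even conditionally on the ramp, $R_0\ge r$ has probability at most $4q^{-1}Mb(\eta/b)^r$. Its second moment is therefore at most $C$ when $M$ is large.

For a planted block $Q_u$ we have $R(z_u;J)\le5R_0+4$. The interval $Q[u-2L,u+2L]$ avoids the ramp and contains only one planted site, so planting changes the second term of $\Gamma_u$ from $R$ to at most $2R+1$. Thus $\Gamma_u$ has second moment at most $C$ for every planted block, under $\mathbb P'$ and under $\tilde{\mathbb P}$.

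The variables $S$ and $K$ of the intervals $(0,i)$ and $(j,M)$ have their original laws under $\tilde{\mathbb P}$. Proposition 1 gives

$$
\tilde{\mathbb E}Y\ge\tilde{\mathbb E}[U(j)-U(i)]-CB.\tag{6.4}
$$

*The ramp raises the potential.* By (5.5) and (5.1),

$$
P_{z_i}(\tau(z_j)<\tau^+(z_i))\le e^{-AhB+CB(1+\Gamma_i)}.
$$

For the opposite passage, first go from $(z_j)$ to $(w_{k-h})$ by Lemma 1 and (4.4). The distance is at most $Chb$. The relevant run length $R'$ is at most the number of sites with $f\le1/b$ in the interval $I$ of that lemma. This interval meets only $h+1$ cells of the ramp, so $\tilde{\mathbb E}R'\le Ch$. Next apply Lemma 2(b), and then gather at $z_i$ by Lemma 1. Neither step visits $(z_j)$. Hence

$$
P_{z_j}(\tau(z_i)<\tau^+(z_j))\ge e^{-CB(h+R'+\Gamma_i)}.
$$

By (4.1) and (6.4), $\tilde{\mathbb E}Y\ge(A-C)hB$. Fix $A$ so that this is at least $B$.

*Conclusion.* Bessel's inequality for the centered variables $Z$ gives

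$$
\mathbb E'Y^2\ge\sum_{\text{windows}}(\tilde{\mathbb E}Y)^2\,\frac{(\mathbb E'Z)^2}{\mathbb E'Z^2}\ge cB^2M^{1/2}.
$$

Under $\mathbb P'$, the variables $S(0,M)$ and $K(0,M)$ keep their original laws, and $\|Y-S(0,M)\|_2\le CB$ by Proposition 1. Together with (6.2), this gives

$$
v\ge cM^{-1/4}-CM^{-9/20}.
$$

The right side is positive for one sufficiently large $M$, which does not depend on $n$ or $T$. □

Define $\sigma=Bv/\sqrt b=v\sqrt{n/10}\,/T$. It satisfies the bounds stated in Theorem 1.

**PROPOSITION 2.** *Let $J=Q[-2M,2M]$ and $M\to\infty$, with $n\ge2$ and $T\le T_0$ varying arbitrarily. Then, in the uniform topology on $[-1,1]$,*

$$
\frac{U(\lfloor Mu\rfloor)-U(0)}{\sigma\sqrt{bM}}\Longrightarrow W(u).
$$

**PROOF.** Take a power of two $m$ of order $M^{3/4}$. Along the grid $m\mathbb Z$, Proposition 1 replaces the increments of $U$ by independent copies of $S(0,m)$. The total expected error is $O(BM^{1/4+1/20})=o(B\sqrt M)$. By (6.2), (6.3) and Lemma 5, Donsker's theorem for triangular arrays applies along this grid.

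To control the points in between, split an arbitrary interval into pieces of dyadic length at least $4L$ and a remainder of bounded length. Write the remainder as the difference of two intervals of lengths between $4L$ and $12L$. Proposition 1 and (6.3) give

$$
\|U(j)-U(i)\|_4\le CB\big(\sqrt{|j-i|}+M^{1/10}\big).
$$

On a subgrid of mesh of order $M^{1/5}$, the second term can be dropped. The fourth-moment maximal inequality [Billingsley (1999), Theorem 10.2] bounds the probability of an oscillation larger than $\gamma B\sqrt M$ along this subgrid, within any one piece of length $m$, by $C\gamma^{-4}m^2/M^2$. The sum over the pieces tends to zero. For points off the subgrid, a union bound gives $C\gamma^{-4}M^{1+4/10-2}\to0$. □

### 6.3. Hitting times

Keep $J=Q[-2M,2M]$. Put

$$
\varepsilon=CB\Big(1+\max_{|j|\le M+1}R(z_j;J)\Big)+C\log M .
$$

By (5.2), $\varepsilon=o(B\sqrt M)$ in probability. Let $\bar U[j,l]$ be the maximum of $U$ between $j$ and $l$.

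Let $y\in Q_j$ be a base site, and let all block indices lie in $[-M,M]$. By Lemma 1, (4.2) and (4.4),

$$
\mu(\text{meets }Q_{l'})\le e^{-U(l')+\varepsilon/2},\qquad\mu((y))\ge e^{-U(j)-\varepsilon/2}.
$$

By Lemma 1, (4.1), (4.4) and the triangle inequality, $\kappa(y,z_l)\le e^{\bar U[j,l]+\varepsilon/2}$. Thus (4.2) and (4.3) give

$$
P_y(X(t)\text{ meets }Q_{l'})\le e^{U(j)-U(l')+\varepsilon},\tag{6.5}
$$

$$
E_y\#\{t<\tau(z_l):X(t)\text{ meets }Q_{l'}\}\le e^{\bar U[j,l]-U(l')+\varepsilon}.\tag{6.6}
$$

Using (5.1) until $(z_j)$ is reached, and enlarging $C$, we also have, for every population $x$,

$$
E_x\#\{t<\tau(z_l):X(t)\text{ meets }Q_j\}\le e^{\bar U[j,l]-U(j)+\varepsilon}.\tag{6.7}
$$

Finally, fix $\gamma>0$. With probability tending to one, every stretch of $\gamma M$ blocks in $Q[-M,M]$ contains at least $c\gamma M$ disjoint ramps of each kind. On this event, (5.6) gives

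$$
P(\text{a given leg travels }\gamma M\text{ blocks within }Q[-M,M])\le2e^{-c\gamma MB}.\tag{6.8}
$$

**PROOF OF THEOREM 1.** Cut the cycle at $a^*$. The other values are in uniformly random order. So $\tau$ has the law of the first time at which the chain on $\mathbb Z$, started in $\{1,\dots,N-1\}$, meets $\{0,N\}$.

Take $M=\lceil N/b\rceil$. Then $\tau\le\tau(z_{-1})\wedge\tau(z_M)$, and (6.7) gives

$$
\Lambda\le\sum_{j=0}^{M-1}\exp\big(\min(\bar U[-1,j],\bar U[j,M])-U(j)+\varepsilon\big).
$$

Conversely, let $1\le l<j<l'\le M-2$, and start from a base site of $Q_j$. The chain must meet $Q_l$ or $Q_{l'}$ before $\tau$. By (6.5), with probability tending to one,

$$
\log\tau\ge\min(U(l),U(l'))-U(j)-2\varepsilon.\tag{6.9}
$$

Optimize over $l,j,l'$ and apply Proposition 2. This proves $\log\Lambda/(\sigma\sqrt N)\Rightarrow\Xi$.

To identify the law of $\Xi$, let $e_1$ be the first time $W$ is 1 below its running maximum. Let $e_2$ be the further time needed to be 1 above the running minimum taken from $e_1$. These times are independent. By Lévy's theorem, each is distributed as the exit time from $[-1,1]$, with Laplace transform $1/\cosh\sqrt{2\lambda}$. The event $\{\Xi\ge x\}$ says that a fall of $x$ is followed by a rise of $x$ before time 1. By scaling, $\Xi^{-2}$ has the law of $e_1+e_2$.

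Now start from $(0)$ on the cycle. After the cut, the rescaled starting point converges to a uniform variable $V$ on $[0,1]$, independent of $W$. By (6.8), the first leg travels $o(M)$ blocks in probability. So (6.9) bounds $\log\tau/(\sigma\sqrt N)$ below by a variable converging in law to $d_W(V)$, which is almost surely positive. Markov's inequality and the result on $\Lambda$ give the upper bound. □

**PROOF OF THE COROLLARY.** For given $N$ and $n$ there are finitely many orderings of the values of $f$. Choose $T\le1$ so small that $|T\log\Lambda-H_0|\le1$ for all of them, and apply Theorem 1 along this sequence of parameters. □

### 6.4. Localization

**PROOF OF THEOREM 2.** We follow Sinai's valley argument. Take $M=\lceil D(\log t)^2/(\sigma^2b)\rceil$, with $D$ a large constant. Measure space in units of $(\log t)^2/\sigma^2$ and potential in units of $\log t$. By Proposition 2 and Skorokhod's representation, we may assume that the rescaled potential converges uniformly to $W$ on $[-D,D]$.

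Let $\mathfrak a<0<\mathfrak c$ be the 1-maxima surrounding the origin. They lie in $(-D/2,D/2)$ with probability close to one, and we work on this event. Assume $\mathfrak m>0$, the other case being symmetric. Almost surely:

- $W(\mathfrak a)$ and $W(\mathfrak c)$ exceed $W(\mathfrak m)+1$;
- $W(\mathfrak a)>\max_{[0,\mathfrak m]}W$;
- $\mathfrak m$ is the unique minimizer of $W$ on $[\mathfrak a,\mathfrak c]$;
- the largest rise along a monotone passage from a point of $[\mathfrak a,\mathfrak c]$ to $\mathfrak m$ is less than 1.

Let $j_-,j_0,j_+$ be the block indices corresponding to $\mathfrak a,\mathfrak m,\mathfrak c$. Since $M$ is of order $(\log t)^2$, (6.8) shows that, with probability tending to one, no leg begun in the valley by time $t$ travels $\gamma M$ blocks. Here $\gamma>0$ is arbitrarily small.

Apply (6.6) at the end of the first leg. It shows that $Q_{j_-}$ is unlikely to be met before $\tau(z_{j_0})$. To meet $Q_{j_+}$ by time $t$, the chain must first end a leg within $\gamma M$ blocks of $j_0$. From there, (6.6) shows that $Q_{j_+}$ is also unlikely to be met before $\tau(z_{j_0})$.

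By (6.7), the expected time spent in $Q[j_-,j_+]$ before $\tau(z_{j_0})$ is $o(t)$. Hence, with probability tending to one, the chain reaches $(z_{j_0})$ by time $t$ without leaving the valley.

Starting from $(z_{j_0})$, (6.5) shows that neither end of the valley is met during the next $t$ generations, with probability tending to one. It also shows, uniformly in the time, that an individual is unlikely to be in the valley at more than $\gamma M$ blocks from $j_0$. The chains on $J$ and on $\mathbb Z$ agree throughout. Let $\gamma\to0$ and $D\to\infty$. □

## 7. The hierarchical implementation and simulated annealing

### 7.1. Proof of Theorem 3

Condition the number of mutants in each generation to lie in $\{1,\dots,n-1\}$. The modified chain can be coupled with the true one for $t$ generations, except with probability $t(p^n+(1-p)^n)$. It suffices to show that $\mathbb E\tau\le5N^2$ for the modified chain.

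Cut the cycle at $a^*$, and let $y_0$ be the starting site. The first individual always mutates, and the leader is the lowest site visited so far. The visited sites form an interval. So every leader is a record of $f$ seen from $y_0$, and no former leader is ever restored. A site at distance $r$ from $y_0$ is a record with probability $1/(r+1)$. The total variation $\Delta$ of the leader's path before $\tau$ therefore satisfies

$$
\mathbb E\Delta\le2\sum_y\frac{|y-y_0|}{|y-y_0|+1}\le2N.
$$

The conditional mean of $(X_1(t+1)-\hat X(t))^2-(X_1(t)-\hat X(t))^2$ is at least 1. This remains true when $X_1(t)$ is adjacent to the leader, whether the forbidden step is ignored or redrawn. The sum of these increments up to any time not exceeding $\tau$ is at most $N^2+2N\Delta$. Optional stopping gives $\mathbb E\tau\le5N^2$. □

### 7.2. Comparison with simulated annealing

The Metropolis chain at temperature $T$ is reversible. On our landscape its vertex weights are at most 1 and its conductances are at least $e^{-1/T}/2$. The commute time identity bounds all its mean hitting times on the cycle by $e^{1/T}N^2$. At fixed temperature and for $n=o(N)$, a single Metropolis chain is therefore faster than (2.1) by a stretched exponential factor.

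François (2002) observed that the two E/S implementations have the same mutation costs, and reported that the hierarchical one is more efficient in practice. Theorems 1 and 3 prove such a separation for long random cycles. The reason is that the first individual of the hierarchy is almost never reset, so it escapes the potential that traps the population in (2.1).

## APPENDIX: PROOF OF LEMMA 2

We choose a threshold $B_0$, large in terms of $A$ and $T_0$, and treat two cases.

### Case $B\ge B_0$

Choose $\delta_0\in(0,1)$ with $2\delta_0(\beta+\log2)\le\beta/2$ for all $\beta\ge1/T_0$. Put

$$
s=\max(1,\lfloor\delta_0n\rfloor),\quad h=\lceil n/s\rceil+1,\quad A'=\lceil Ah\rceil+2,\quad F=A'n,\quad t_0=\lfloor e^{2B/3}\rfloor.
$$

Let $k$ be the least integer greater than $2h$ with $(k-2)s>3A'(2s+F+1)$. Since $s\ge\delta_0n/2$, the integer $k$ is bounded in terms of $A$ and $T_0$.

The total mutations divide time into *periods*, during which $f(\hat X)$ does not increase. Consequently:

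(A.1) Once $w_i$ has been occupied, the leader avoids the cells $i+1,\dots,k$ for the rest of the period.

Whenever the leader is in a cell $i\ge2$ and no trial is in progress, begin a *trial* lasting $2s$ generations. The trial succeeds if $w_{i-1}$ is occupied during it. Steering as in Lemma 1, its conditional probability of success is at least

$$
(p/2)^{2s-1}\ge\tfrac12e^{-B/2}.
$$

Here the case $s=1$ uses $n\ge2$. By (A.1), at most $k$ successful trials begin in each period.

Consider three events concerning the first $t_0$ generations:

1. Some individual mutates $F$ times in succession. This has probability at most $nt_0e^{-A'B}$.
2. There are at least $3A'$ total mutations. This has probability at most $(t_0e^{-B})^{3A'}\le e^{-A'B}$.
3. At least $t_0/(2(2s+F+1))$ trials are completed, with at most $3A'k$ successes. A binomial estimate bounds the probability by $\exp(-e^{B/7})$ when $B_0$ is large.

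The union of these events has probability at most $e^{-AhB}$. We show that, outside this union, there is no line of descent as in (a).

Suppose that the line is in cell $i$ at the start of a period. If it passes $w_{i+1}$, then by (A.1) it cannot reset in a later cell during that period. Since event 1 fails, it advances by at most $2s+F$ in the period. Since event 2 fails, the choice of $k$ prevents it from reaching the last cell by time $t_0$.

The line must therefore remain in the cells $2,\dots,k$ until $t_0$. It resets at least once in every $F$ generations, and at each reset the leader is in those cells. This produces the number of trials required in event 3, with at most $3A'k$ successes. That is a contradiction, and (a) follows.

For (b), with probability at least $1-(n+1)t_0e^{-B}$ the first $t_0$ generations contain no total mutation and no $n$ successive mutations of one individual. On this event, until the first or last cell is met, the leader lies in $\{w_2,\dots,w_{k-h}\}$. Since $(h-1)s\ge n$, the last cell cannot be met first during these generations. If the first cell is not met by $t_0$, then trials follow one another without interruption and at most $k$ succeed, so event 3 occurs. This proves (b) for large $B_0$.

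### Case $B<B_0$

Now $n$ is bounded and $p$ lies in a compact subset of $(0,1)$. Constants may depend on $B_0$. Take $s=1$, so that $f$ increases on the sites $1,\dots,k$ of the ramp.

Let $Y_m$ be the site of the population after the $m$th total reset. The waiting times between total resets are independent copies of a geometric variable $G$ with parameter $(1-p)^n\ge c$. A line of descent moves by at most $G$ during such a wait.

On a landscape that increases everywhere, the leader is the leftmost occupied site. It moves left with probability at least $p/2$ and right with probability at most $p^n/2$, always by one site. By optional stopping, its mean displacement up to the next total reset is at most $-(p-p^n)/2\le-c$.

Choose $\lambda>0$ small, and then $h_0\ge2$ large. From a site at distance at least $h_0$ from the outside of the ramp, the outside matters only if $G\ge h_0$. Hence $Ee^{2\lambda G}\le C$ and

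$$
E_ye^{\lambda(Y_1-y)}\le1-c\qquad(h_0\le y\le k-h_0).
$$

Sum the bound $P(G>k-h_0-Y_m)\le Ce^{\lambda(Y_m-k)}$ over the indices $m$ before the exit of $Y$ from $[h_0,k-h_0]$. For $y\ge h_0$, with $C$ independent of $k$, this gives

$$
P_y(\text{some individual passes }k-h_0\text{ by the time }Y\text{ falls below }h_0)\le Ce^{-\lambda(k-y)}.\tag{A.2}
$$

Choose $h\ge h_0$ with $Ce^{-\lambda h}\le1/2$. Then (b) holds for every $k>2h$.

For (a), call a *restart* either time 0 or a total reset with $2\le Y_m<h_0$ that occurs before any total reset with $Y_m\le1$. From a restart of the second kind, the next total reset takes place at site 1 with probability at least $c$: march the population there and reset. So the expected number of restarts is at most $C$.

A line as in (a) passes through every $Y_m$ during its lifetime. Consider the last restart before it reaches $k$. Either the line reaches $k$ before the next total reset, or that reset occurs in $[h_0,h_0+G]$ and the event in (A.2) follows. For each restart, these possibilities have total probability at most

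$$
C\,Ee^{\lambda(h_0+G-k)}\le Ce^{-\lambda k}.
$$

Finally, choose $k>2h$ so large that $Ce^{-\lambda k}\le e^{-AhB_0}$. □

## REFERENCES

ALDOUS, D. and FILL, J. A. (2002). *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph.

ARANSON, I., TSIMRING, L. and VINOKUR, V. (1997). Evolution on a rugged landscape: pinning and aging. arXiv:adap-org/9702002.

BILLINGSLEY, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

BOLTHAUSEN, E. and GOLDSHEID, I. (2008). Lingering random walks in random environment on a strip. *Comm. Math. Phys.* **278** 253–288.

CERF, R. (1996). The dynamics of mutation-selection algorithms with large population sizes. *Ann. Inst. H. Poincaré Probab. Statist.* **32** 455–508.

CHEN, T., TANG, K., CHEN, G. and YAO, X. (2012). A large population size can be unhelpful in evolutionary algorithms. arXiv:1208.2345.

FRANÇOIS, O. (1998). An evolutionary strategy for global minimization and its Markov chain analysis. *IEEE Trans. Evolutionary Comput.* **2** 77–90.

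FRANÇOIS, O. (2002). Global optimization with exploration/selection algorithms and simulated annealing. *Ann. Appl. Probab.* **12** 248–271.

GOLOSOV, A. O. (1983). Limit distributions for random walks in random environments. *Soviet Math. Dokl.* **28** 18–22.

KESTEN, H. (1986). The limit distribution of Sinai's random walk in random environment. *Physica A* **138** 299–309.

NEVEU, J. and PITMAN, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités XXIII. Lecture Notes in Math.* **1372** 239–247. Springer, Berlin.

SINAI, YA. G. (1982). The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.* **27** 256–268.

TROUVÉ, A. (1996). Cycle decomposition and simulated annealing. *SIAM J. Control Optim.* **34** 966–986.
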